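# When fractional distances concentrate: exactly when the Manhattan distance does

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional quasi $p$-norms, $p\in(0,1)$, were proposed as a remedy for the concentration of distances in high dimension. Their behaviour is understood for data with independent, identically distributed attributes. We determine it under arbitrary dependence. Assuming only moment bounds, we prove that if $\ell^p$ distances concentrate for one $p\in(0,2)$, then they concentrate for all such $p$, as does every average of bounded Lipschitz comparisons of attributes. This happens if and only if almost all pairs of attributes are nearly independent. No exponent $p\ge2$ has this property. We then prove a dimension-free inequality between the fluctuations of $\ell^p$ and $\ell^q$ distances, in all even moments and with the optimal power. For bounded data with bounded marginal densities, the fluctuation of any fractional distance lies, up to constants independent of $p$, between the square and the square root of the Manhattan fluctuation. Even when such data do not concentrate, every fractional distance can be recovered approximately from the Manhattan distances to a dimension-free number of random points.

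## 1. Introduction

Nearest neighbour search, clustering and neighbour embeddings all need some pairs of data points to be noticeably closer than others. With many attributes, this requirement often fails because almost all distances become nearly equal [3]. Aggarwal, Hinneburg and Keim [1] suggested measuring distances with the quasi-norms $\ell^p$, $p\in(0,1)$, instead. Other dissimilarities have since been designed for the same purpose [9]. The empirical record of fractional distances is mixed [7, 11].

Tyukin, Grechuk, Mirkes and Gorban [14] analysed the proposal for i.i.d. attributes, and left dependent attributes for future work. Dependence changes the nature of the problem. Under independence, the law of large numbers makes every fixed $\ell^p$ distance concentrate, and only the rate is in question. Under dependence, one distance may concentrate while another does not. We therefore ask:

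*For which data distributions do fractional distances concentrate, and can they escape concentration when the classical distances do not?*

### 1.1 Motivation for comparing exponents

Let $X$ be a random vector in $\mathbb R^n$ and $Y$ an independent copy. Put

$$
S_p(x,y)=\frac1n\sum_{j=1}^n|x_j-y_j|^p,\qquad \mu_p=E\,S_p(X,Y),\qquad R_p=\frac{\|X-Y\|_p}{(n\mu_p)^{1/p}} .
$$

For a sequence of distributions with $n\to\infty$, we say that *$\ell^p$ distances concentrate* if $R_p\to1$ in probability.

Suppose that the attributes are i.i.d. If their differences have an exponential-type moment and a negative moment, then $R_p$ concentrates exponentially in $n$, uniformly as $p\to0$ [14, Theorem 3]. An atom at zero destroys the uniformity [14, Theorem 2]. Results for fixed $p$ go back to [4, 7].

For dependent attributes, functional inequalities give sufficient conditions for concentration of averages over coordinates [5]. There are also converse theorems [6, 9], which relate the loss of contrast for a given distance to the relative variance of that same distance. Neither type of result says what the concentration of one distance implies about another. That is the information needed to decide whether changing the distance can help.

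### 1.2 Contribution and structure of this work

No assumption on the dependence between attributes is made in this paper.

**(i)** We give a necessary and sufficient condition for concentration of fractional distances. It is the same for all $p\in(0,2)$, so fractional distances concentrate exactly when the Manhattan distance does. The range $(0,2)$ cannot be enlarged.

**(ii)** We find the sharp quantitative form of this equivalence. Let $\sigma(p)$ be the standard deviation of $S_p(X,Y)/p$. For data in $[0,1]^n$ with marginal densities bounded by $K$, a special case reads

$$
c_K\,\sigma(1)^2\le\sigma(p)\le C_K\,\sigma(1)^{1/2}\qquad\text{for all }n\text{ and all }p\in(0,1).
$$

Both powers are optimal for each $p$. Exponential concentration also passes from one exponent to the others.

**(iii)** For the same class of data, whether or not they concentrate, we show that a bounded number of Manhattan distances determines every fractional distance to a prescribed mean accuracy.

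| Question | Result | Limit of validity |
|---|---|---|
| When do fractional distances concentrate? | Theorem 1 | Proposition 3 |
| How do fluctuations compare? | Theorem 2 | Proposition 4 |
| Do tail bounds transfer? | Corollaries 1 and 2 | Proposition 5 |
| What if distances do not concentrate? | Theorem 3, Proposition 6 | |

Several of our tools are classical. We use Hoeffding's decomposition [8], Schoenberg's Hilbert space embedding [12], and the tensor power argument behind Welch's bound [15]. The embedding underlies distance covariance [10, 13]. Sums of pairwise distance covariances are used to test independence in [16]. Zhu and Shao [17] showed that two-sample tests based on $\ell^1$ detect differences between marginals which tests based on $\ell^2$ miss, taking concentration of distances as a hypothesis. To our knowledge, the equivalence between exponents and the comparison inequalities are new.

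Section 2 contains the assumptions and a general estimate. Sections 3 and 4 prove (i) and (ii). Section 5 proves (iii) and discusses sparse data, and Section 6 concludes.

## 2. Main assumptions and the general estimate

### 2.1 Notation and assumptions

Write $[W]_k=(E|W|^k)^{1/k}$. A function of two points written without arguments is evaluated at $(X,Y)$. We measure fluctuations by

$$
\sigma_k(p)=\frac{[S_p-\mu_p]_k}{p}.
$$

Division by $p$ accounts for the power $1/p$ in $R_p$. Indeed, for $q\in(0,2]$ and $\delta\in(0,1)$ we have $|(1\pm\delta)^q-1|\ge q\delta/2$, so

$$
|R_q-1|\ge\delta\quad\Longrightarrow\quad \frac{|S_q-\mu_q|}{q}\ge\frac{\mu_q\delta}{2}.\tag{1}
$$

For a symmetric integrable function $D$, put $\ell_D(x)=E\,D(x,Y)-E\,D$. Define the *interaction* $D^\circ$ by

$$
D(x,y)=E\,D+\ell_D(x)+\ell_D(y)+D^\circ(x,y).\tag{2}
$$

The conditional Jensen inequality gives

$$
\eta_k(p):=\frac{[S_p^\circ]_k}{p}\le3\sigma_k(p).\tag{3}
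$$

Our assumptions involve only the one-dimensional marginals. The first two concern a sequence of distributions, with constants independent of $n$. We always take $K\ge1$.

**Assumption 1.** For some $s>2$, we have $\frac1n\sum_jE|X_j|^s\le K$ and $\mu_1\ge1/K$.

By Hölder's inequality, $\mu_q$ is then bounded above and away from zero for each $q\in(0,s)$.

**Assumption 2.** For some $\gamma>0$, we have $\frac1n\sum_jE|X_j-Y_j|^{-\gamma}\le K$.

This is the negative moment condition of [14], applied to differences and averaged over attributes. It is needed only for uniformity as $q\to0$. Our quantitative results use the following assumption instead.

**Assumption 3.** The vector $X$ lies in $[0,1]^n$, and for some $\alpha\in[0,1]$,

$$
\mathbb P(|X_j-a|\le t)\le Kt^\alpha\qquad\text{for all }j,\ a\in\mathbb R,\ t>0 .
$$

Every distribution on the cube satisfies this with $\alpha=0$. The case $\alpha=1$ means bounded marginal densities.

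### 2.2 One exponent controls all smooth dissimilarities

**Proposition 1.** *Let $\Psi,\Psi'$ be i.i.d. vectors in a real separable Hilbert space, with $E|\Psi|^k<\infty$ for some $k\ge1$. Put $\eta=[\langle\Psi,\Psi'\rangle]_k$.*

*(a) For every vector $b$, we have $[\langle\Psi,b\rangle]_k\le|b|\,\eta^{1/2}$.*

*(b) If $k$ is an even integer, then $[\langle\Psi,A\Psi'\rangle]_k\le\|A\|\,\eta$ for every bounded operator $A$.*

**Proof.** (a) Let $u(\Psi)$ have norm at most one in the space dual to $L^k$. By independence and Hölder's inequality,

$$
|E\,u(\Psi)\Psi|^2=E\,u(\Psi)u(\Psi')\langle\Psi,\Psi'\rangle\le\eta .
$$

Hence $E\,u(\Psi)\langle\Psi,b\rangle\le|b|\eta^{1/2}$. Take the supremum over $u$.

(b) Let $T=E\,\Psi^{\otimes k}$. Then $|T|^2=\eta^k$, and $E\langle\Psi,A\Psi'\rangle^k=\langle T,A^{\otimes k}T\rangle\le\|A\|^k|T|^2$. $\square$

For $p\in(0,2)$ we have

$$
\frac{|u|^p}{p}=\kappa_p\int_{\mathbb R}\frac{1-\cos\xi u}{|\xi|^{1+p}}\,d\xi,\qquad \kappa_p=\frac{\Gamma(p)\sin(\pi p/2)}{\pi}.\tag{4}
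$$

The constant $\kappa_p$ is bounded away from zero on $(0,p_0]$ for each $p_0<2$. Consider the real Hilbert space of $n$-tuples of complex functions with inner product

$$
\langle b,b'\rangle=\frac{\kappa_p}{n}\sum_j\operatorname{Re}\int b_j(\xi)\overline{b'_j(\xi)}\,\frac{d\xi}{|\xi|^{1+p}} .
$$

Suppose that $X$ has finite $p$-th moments. Let $\varphi_j$ be the characteristic function of $X_j$, and set

$$
\Psi(x)_j(\xi)=e^{i\xi x_j}-\varphi_j(\xi).
$$

This is the map $x\mapsto(e^{i\xi x_j}-1)_j$, which takes values in the space by (4), centred so that $E\Psi(X)=0$. Formula (4) gives the first identity below. Expanding the square gives the second:

$$
|\Psi(x)-\Psi(y)|^2=\frac{2S_p(x,y)}p,\qquad \langle\Psi(x),\Psi(y)\rangle=-\frac{S_p^\circ(x,y)}p .\tag{5}
$$

Thus Proposition 1 applies to $\Psi(X)$ with $\eta=\eta_k(p)$. Write $w=\frac1n\sum_j|\varphi_j|^2$.

**Proposition 2.** *Let $X$ be bounded and $p\in(0,2)$. Let $\psi(u)=\int m(\xi)\cos(\xi u)\,d\xi$, with $m$ real and rapidly decreasing, and put $D(x,y)=\frac1n\sum_j\psi(x_j-y_j)$. Then*

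$$
\ell_D(x)=\langle\Psi(x),b\rangle,\qquad D^\circ(x,y)=\langle\Psi(x),A\Psi(y)\rangle,
$$

*where*

$$
|b|^2=\kappa_p^{-1}\int m^2|\xi|^{1+p}w\,d\xi,\qquad \|A\|=\kappa_p^{-1}\sup_\xi|m(\xi)||\xi|^{1+p}.
$$

*Consequently, for even $k$,*

$$
[D^\circ]_k\le\|A\|\eta_k(p),\qquad [D-E\,D]_k\le2|b|\,\eta_k(p)^{1/2}+\|A\|\,\eta_k(p).
$$

**Proof.** Let $A$ be multiplication by $m(\xi)|\xi|^{1+p}/\kappa_p$, and put $b_j=m|\xi|^{1+p}\varphi_j/\kappa_p$. Expand

$$
\cos\xi(x_j-y_j)=\operatorname{Re}\Big[(\Psi(x)_j+\varphi_j)\overline{(\Psi(y)_j+\varphi_j)}\Big],
$$

integrate against $m$, and average over $j$. The four resulting terms are those of (2). Now apply Proposition 1. $\square$

### 2.3 Decomposition into scales

The function $|u|^q$ is not smooth, so we write it as a mixture of smooth functions. Fix a smooth even function $\beta$ which equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is non-increasing on $[0,\infty)$. Put

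$$
N_t(x,y)=\frac1n\sum_j\beta\Big(\frac{x_j-y_j}{t}\Big).
$$

This is a smoothed proportion of the attributes on which $x$ and $y$ agree to within $t$. It lies in $[0,1]$ and is non-decreasing in $t$. By scaling,

$$
\frac{S_q}{q}=a_q\int_0^\infty(1-N_t)\,t^{q-1}dt,\qquad 1\le a_q\le2^q.\tag{6}
$$

The bounds on $a_q$ hold because $1-\beta(u/t)$ equals $1$ for $t\le|u|/2$ and $0$ for $t\ge|u|$.

Write $\beta(u)=\int m_0(\xi)\cos(\xi u)\,d\xi$, where $|m_0(\xi)|\le C(1+|\xi|)^{-10}$. Proposition 2 with $m(\xi)=t\,m_0(t\xi)$ gives, for bounded $X$, even $k$ and $p\le p_0<2$,

$$
[N_t^\circ]_k\le C_1t^{-p}\eta_k(p),\qquad C_1=C_1(p_0).\tag{7}
$$

## 3. When fractional distances concentrate

### 3.1 A necessary and sufficient condition

Let $\mathcal B$ be the set of $1$-Lipschitz functions from $\mathbb R$ to $[-1,1]$. The coefficient

$$
\iota_{jl}=\sup_{f,g\in\mathcal B}|\operatorname{Cov}(f(X_j),g(X_l))|
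$$

vanishes exactly when $X_j$ and $X_l$ are independent.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) The $\ell^p$ distances concentrate for some $p\in(0,2)$.*

*(b) The $\ell^q$ distances concentrate for every $q\in(0,s)$.*

*(c) The attributes are pairwise independent on average: $n^{-2}\sum_{j,l}\iota_{jl}\to0$.*

*(d) We have $E|D-E\,D|\to0$ uniformly over all $D(x,y)=\frac1n\sum_jd_j(x_j,y_j)$, where each $d_j:\mathbb R^2\to[-1,1]$ is $1$-Lipschitz in each variable.*

*If Assumption 2 also holds, these are equivalent to:*

*(e) We have $\sup_{0<q\le2}|R_q-1|\to0$ in probability.*

Statement (e) allows the exponent to depend on the dimension and even on the sampled pair of points.

**Proof.** We compare each statement with the condition

$$
\varepsilon_n:=\sup_{f_1,\dots,f_n\in\mathcal B}E\Big|\frac1n\sum_j\big(f_j(X_j)-Ef_j(X_j)\big)\Big|\longrightarrow0.\tag{8}
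$$

Throughout, $L>1$ and $\tau\in(0,1)$.

*(a) implies (8).* The variables $S_p$ are bounded in $L^{s/p}$, hence uniformly integrable. So (a) gives $\sigma_1(p)\to0$, and $\eta_1(p)\to0$ by (3).

Let $\tilde f_j$ be the convolution of $f_j1_{[-2L,2L]}$ with the centred Gaussian density of variance $\tau^2$. Then $|\tilde f_j-f_j|\le2\tau$ on $[-L,L]$, and $|\tilde f_j-f_j|\le2$ everywhere. Moreover,

$$
\tilde f_j(u)=\int F_j(\xi)e^{i\xi u}d\xi,\qquad |F_j(\xi)|\le Le^{-\tau^2\xi^2/2}.
$$

The centred average of the $\tilde f_j(X_j)$ therefore equals $\langle\Psi(X),b\rangle$, where $b_j=\overline{F_j}|\xi|^{1+p}/\kappa_p$ and $|b|\le C(L,\tau,p)$. Proposition 1(a) with $k=1$ yields

$$
\varepsilon_n\le C(L,\tau,p)\,\eta_1(p)^{1/2}+4\tau+4KL^{-s}.
$$

Let $n\to\infty$, and then $\tau\to0$ and $L\to\infty$.

*(8) implies (d).* For each fixed $y$, the functions $d_j(\cdot,y_j)$ belong to $\mathcal B$. So do the functions $v\mapsto E\,d_j(X_j,v)$. Applying (8) first to $X$ given $Y$, and then to $Y$, gives $E|D-E\,D|\le2\varepsilon_n$.

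*(d) implies (b).* The function $\min\{\max\{|u|,\tau\},L\}^q$ is bounded and Lipschitz. It differs from $|u|^q$ by at most $\tau^q+L^{q-s}|u|^s$. Hence

$$
\limsup_nE|S_q-\mu_q|\le2\tau^q+2^{s+1}KL^{q-s},
$$

which can be made arbitrarily small. Since $\mu_q$ is bounded away from zero, (b) follows. Clearly (b) implies (a).

*(c) is equivalent to (8).* Expanding the variance gives $\varepsilon_n^2\le n^{-2}\sum\iota_{jl}$, so (c) implies (8).

Conversely, fix $f,g\in\mathcal B$ and put $c_{jl}=\operatorname{Cov}(f(X_j),g(X_l))$. For numbers $|u_j|,|v_l|\le2$,

$$
\Big|\frac1{n^2}\sum_{j,l}u_jv_lc_{jl}\Big|=\Big|\operatorname{Cov}\Big(\frac1n\sum_ju_jf(X_j),\frac1n\sum_lv_lg(X_l)\Big)\Big|\le8\varepsilon_n .
$$

Take $u_j=f(Y_j)-Ef(Y_j)$ and $v_l=g(Y_l)-Eg(Y_l)$, and average over $Y$. This gives $n^{-2}\sum c_{jl}^2\le8\varepsilon_n$.

Now choose a finite $\tau$-net $\mathcal F\subset\mathcal B$ for the uniform norm on $[-L,L]$. Then

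$$
\iota_{jl}\le\sum_{f,g\in\mathcal F}|\operatorname{Cov}(f(X_j),g(X_l))|+4\tau+4\mathbb P(|X_j|>L)+4\mathbb P(|X_l|>L).
$$

The average of $\iota_{jl}$ is thus at most $|\mathcal F|^2\sqrt{8\varepsilon_n}+4\tau+8KL^{-s}$, and (c) follows.

*(d) implies (e) under Assumption 2.* By (6),

$$
E\sup_{0<q\le2}\frac{|S_q-\mu_q|}{q}\le4\int_0^\infty E|N_t-EN_t|\,\max\{1,t^2\}\,\frac{dt}{t}.
$$

For each $t$, the integrand tends to zero by (d). Markov's inequality gives

$$
E|N_t-EN_t|\le2\min\{EN_t,E(1-N_t)\}\le2K\min\{(2t)^\gamma,(2/t)^s\}.
$$

Since $s>2$, the integral tends to zero by dominated convergence. By monotonicity of power means, $\mu_q\ge K^{-q/\gamma}\ge K^{-2/\gamma}$. Hence (1) gives (e). Finally, (e) implies (a). $\square$

**Remark 1.** The quantity $p^2\eta_2(p)^2$ is the average over $j,l$ of the squared distance covariances, with exponent $p$, of $X_j$ and $X_l$ [10, 13]. This explains the appearance of pairwise independence.

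Condition (c) is far weaker than independence. For example, let $U,V$ be independent and uniform on $[0,1]$, and put $X_j=U+jV\bmod1$. These attributes are pairwise independent, so (a)–(e) all hold, although the data have only two degrees of freedom.

### 3.2 The equivalence fails for every $p\ge2$

The following model will be used several times. Let $f:[0,1]\to[-1,1]$ have integral zero. Choose a uniform random sign $\zeta$. Given $\zeta$, draw the attributes independently with density $1+\zeta f$. We call this distribution $\mathcal M(f)$. All its marginals are uniform.

If $\zeta'$ is the sign used for $Y$, then for $r>0$,

$$
E[S_r\mid\zeta,\zeta']=\mu_r+(\zeta+\zeta')G_r(f)+\zeta\zeta'Q_r(f),\tag{9}
$$

where

$$
G_r(f)=\int_0^1fg_r,\qquad g_r(u)=\frac{u^{r+1}+(1-u)^{r+1}}{r+1},\qquad Q_r(f)=\iint|u-v|^rf(u)f(v)\,du\,dv .
$$

By Hoeffding's inequality, $S_r$ differs from (9) by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. By (4), for $r\in(0,2)$ and $f\ne0$,

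$$
Q_r(f)=-r\kappa_r\int\Big|\int_0^1 f(u)e^{i\xi u}du\Big|^2\frac{d\xi}{|\xi|^{1+r}}<0 .\tag{10}
$$

**Proposition 3.** *For every $p\ge2$ there is a sequence of distributions, with all marginals uniform on $[0,1]$, for which $\ell^p$ distances concentrate exponentially fast but $\ell^q$ distances do not concentrate for any $q\in(0,2)$.*

**Proof.** If $f$ is odd about $1/2$, then $G_r(f)=0$ for all $r$. By (9) and (10), it suffices to find a bounded nonzero odd $f$ with $Q_p(f)=0$ and to rescale it.

For $p=2$ we have $Q_2(f)=-2(\int uf)^2$, so take $f$ orthogonal to $u$.

For $p>2$, consider the odd measures $\delta_{1/2+a}-\delta_{1/2-a}$. On the measures with parameters $a$ and $b$, the bilinear form of $Q_p$ takes the value $2|a-b|^p-2(a+b)^p$. Its determinant on their span is

$$
4\Big[(4ab)^p-\big((a+b)^p-|a-b|^p\big)^2\Big].
$$

For $b=1/4$ and small $a$, the two terms have orders $a^p$ and $a^2$, so the determinant is negative. It remains negative when the point masses are replaced by uniform densities on short intervals centred at them. The form is then indefinite on a two-dimensional space of bounded odd functions, and so vanishes at a nonzero element. $\square$

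Fractional distances can therefore escape concentration when the Euclidean distance does not. Under Assumption 1, the Manhattan distance escapes it in every such case as well.

## 4. Sharp comparison between exponents

### 4.1 The comparison inequality

Define

$$
\theta=\min\Big\{\frac12,\ \frac{q+\alpha}{p+\alpha}\Big\},\qquad \Delta=p-\alpha-2q .
$$

The two terms in the minimum coincide when $\Delta=0$.

**Theorem 2.** *Let Assumption 3 hold. Let $0<p\le p_0<2$ and $0<q\le2$, and let $k\ge2$ be even. If $\alpha=1$, put $\Lambda=1$. If $\alpha<1$, suppose that $\Delta\neq0$ and put $\Lambda=|\Delta|^{-1/2}$. Then*

$$
\sigma_k(q)\le\frac{C\Lambda}{q+\alpha/k}\,\eta_k(p)^\theta\le\frac{2C\Lambda}{q+\alpha/k}\,\sigma_k(p)^\theta ,\tag{11}
$$

*where $C$ depends only on $K$ and $p_0$. In particular, for bounded marginal densities,*

$$
\sigma_k(q)\le C_K\min\{k,1/q\}\,\sigma_k(p)^{1/2}\qquad\text{for all }p\in(0,1],\ q\in(0,2].\tag{12}
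$$

Taking $k=2$ in (12) gives the two-sided inequality stated in Section 1.2.

**Proof.** The second inequality in (11) follows from (3). It suffices to prove the first with $\eta_k(p)$ replaced by an arbitrary positive number $\eta\ge\eta_k(p)$. Both $\Lambda$ and $(q+\alpha/k)^{-1}$ are bounded below by absolute constants.

On the cube, $N_t=1$ for $t\ge1$. So (6) gives

$$
\sigma_k(q)\le4\Big[\int_0^1(N_t-EN_t)\,t^{q-1}dt\Big]_k .\tag{13}
$$

Assumption 3 gives, for every $x$,

$$
E\,N_t(x,Y)\le2Kt^\alpha.\tag{14}
$$

If $\eta\ge1$, substitute $[N_t]_k\le(EN_t)^{1/k}\le2Kt^{\alpha/k}$ into (13), and the result follows.

Suppose now that $\eta<1$, and put

$$
r=\max\{p,\alpha\},\qquad h=\eta^{1/(r+\alpha)}\in(0,1).
$$

We will use the inequalities

$$
h^{q+\alpha}\le\eta^\theta,\qquad h^{-(p-q)_+}\eta\le\eta^\theta,\qquad h^{-\Delta_+/2}\eta^{1/2}\le\eta^\theta .\tag{15}
$$

The first holds because $(q+\alpha)/(r+\alpha)\ge\theta$. The left side of the second is at most $h^{-(r-q)_+}\eta=\max\{h^{q+\alpha},\eta\}$. The left side of the third equals $\eta^{1/2}$ if $\Delta\le0$. If $\Delta>0$, then $r=p$ and it equals $h^{q+\alpha}$.

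We split the integral in (13) at $h$.

*Step 1: scales above $h$.* Let $D=\int_h^1N_t\,t^{q-1}dt$. This has the form required in Proposition 2, with $m(\xi)=\int_h^1t^qm_0(t\xi)\,dt$. Since $q\le2$,

$$
|m(\xi)|\le C(1+h|\xi|)^{-6}\int_0^1\frac{t^q\,dt}{(1+t|\xi|)^4}\le C(1+|\xi|)^{-1-q}(1+h|\xi|)^{-6}.
$$

Using $1+|\xi|\le(1+h|\xi|)/h$, we obtain

$$
\|A\|\le Ch^{-(p-q)_+}.\tag{16}
$$

We also have

$$
|b|^2\le C\int(1+|\xi|)^{p-1-2q}(1+h|\xi|)^{-12}\,w(\xi)\,d\xi .\tag{17}
$$

To estimate this integral, note that $|\varphi_j|^2$ is the characteristic function of $Z_j=X_j-Y_j$, and that $\mathbb P(|Z_j|\le t)\le Kt^\alpha$. Hence, for every $T>0$,

$$
\int_{-T}^Tw\le\sqrt e\int w\,e^{-\xi^2/(2T^2)}d\xi=\frac{\sqrt{2\pi e}\,T}{n}\sum_jE\,e^{-T^2Z_j^2/2}\le CT^{1-\alpha}.
$$

If $\alpha=1$, then $\int w\le C$, and the factor multiplying $w$ in (17) is at most $h^{-\Delta_+}$.

If $\alpha<1$, divide the integral into the regions $2^l\le1+|\xi|<2^{l+1}$. As $-5<\Delta<2$, it is at most

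$$
C\sum_{l\ge0}2^{l\Delta}\min\{1,(h2^l)^{-12}\}\le\frac{C}{|\Delta|}\,h^{-\Delta_+}.
$$

In both cases,

$$
|b|\le C\Lambda h^{-\Delta_+/2}.\tag{18}
$$

Proposition 2 and (15) now give $[D-E\,D]_k\le C\Lambda\eta^\theta$.

*Step 2: scales below $h$.* Estimate (7) deteriorates at small scales. We use the positivity and monotonicity of $N_t$ to show that

$$
[N_t]_k\le Ch^\alpha(t/h)^{\alpha/(2k)},\qquad 0<t\le h.\tag{19}
$$

This is trivial for $\alpha=0$, so let $\alpha>0$.

By (2) and (14), $N_t\le4Kt^\alpha+|N_t^\circ|$. For $h\le t\le1$, estimate (7) gives

$$
[N_t^\circ]_k\le C_1t^{-r}\eta=C_1t^\alpha(h/t)^{r+\alpha}\le C_1t^\alpha(h/t)^{2\alpha}.
$$

Put $B=4K+C_1$. Since $N_h\le N_t$, Markov's inequality yields

$$
\mathbb P(N_h>Bt^\alpha)\le(h/t)^{2k\alpha}.
$$

For $t>1$ this probability is zero, so the bound holds for all $t\ge h$. Thus $U=N_h/(Bh^\alpha)$ satisfies $\mathbb P(U>\lambda)\le\lambda^{-2k}$ for $\lambda\ge1$. Integration gives $EU^{2k-1}\le2k$.

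For $t\le h$, put $V=N_t/(Bh^\alpha)$. Then $0\le V\le U$, and $EV\le(t/h)^\alpha$ by (14). By the Cauchy–Schwarz inequality,

$$
EV^k\le(EV)^{1/2}(EU^{2k-1})^{1/2}\le(2k)^{1/2}(t/h)^{\alpha/2}.
$$

Taking $k$-th roots proves (19). Consequently,

$$
\int_0^h[N_t-EN_t]_k\,t^{q-1}dt\le\frac{Ch^{q+\alpha}}{q+\alpha/(2k)}\le\frac{2C\eta^\theta}{q+\alpha/k}.
$$

Adding the two parts proves (11). If $\alpha=1$ and $p\le1$, then $\theta=1/2$, which gives (12). $\square$

### 4.2 Exponential concentration

Say that $S_p$ *concentrates exponentially* if for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\mathbb P(|S_p-\mu_p|>\varepsilon)\le e^{-c_\varepsilon n}$ for all large $n$.

**Corollary 1.** *For any sequence of distributions on $[0,1]^n$, if $S_p$ concentrates exponentially for one $p\in(0,2)$, then $S_q$ does so for every $q\in(0,2]$.*

**Proof.** Exponential concentration of $S_p$ is equivalent to

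$$
\lim_{c\to0+}\limsup_{n\to\infty}\sigma_{2\lceil cn\rceil}(p)=0 .
$$

One direction follows from $[S_p-\mu_p]_k\le\varepsilon+e^{-c_\varepsilon n/k}$, and the other from Markov's inequality.

With $\alpha=0$, the constant in (11) does not depend on $k$. The displayed property therefore passes from $p$ to every $q\ne p/2$. To reach $q=p/2$, pass first to $3p/4$. $\square$

For bounded densities we can follow the bound all the way to $q=0$.

**Corollary 2.** *Let Assumption 3 hold with $\alpha=1$. Suppose that, for some $d>0$,*

$$
\mathbb P(|S_1-\mu_1|>\varepsilon)\le4e^{-d\varepsilon^2/2}\qquad\text{for all }\varepsilon>0.\tag{20}
$$

*Then there is $c=c(K)>0$ such that, for all $q\in(0,2]$ and $\delta\in(0,1)$,*

$$
\mathbb P(|R_q-1|\ge\delta)\le\exp\Big(2-c\max\big\{d\delta^4q^4,\ (d\delta^4)^{1/5}\big\}\Big).
$$

**Proof.** Integrating (20) gives $\sigma_k(1)\le C\sqrt{k/d}$. By (12),

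$$
\sigma_k(q)\le C\min\{k,1/q\}(k/d)^{1/4}.
$$

Also $\mu_q\ge\mu_2\ge1/(8K^2)$.

Let $k_*=c\max\{d\delta^4q^4,(d\delta^4)^{1/5}\}$. The claim is trivial if $k_*<2$. Otherwise, let $k$ be the largest even integer not exceeding $k_*$. For small enough $c$ we have $\sigma_k(q)\le\mu_q\delta/(2e)$. By (1) and Markov's inequality, the probability is at most $e^{-k}\le e^{2-k_*}$. $\square$

### 4.3 Tightness of bounds

**Proposition 4.** *Fix distinct $p,q\in(0,2)$, an $\alpha\in[0,1]$ and an even $k$. There is a sequence of distributions satisfying Assumption 3 with a common $K$, and with $\mu_1\ge1/8$, for which*

$$
0<\sigma_k(p)\to0\qquad\text{and}\qquad\sigma_k(q)\ge c\,\sigma_k(p)^\theta
$$

*with a fixed $c>0$. Thus the power $\theta$ in Theorem 2 cannot be increased.*

**Proof.** In both constructions, the attributes are independent given a sign. Upper bounds for the fluctuation of $E[S_p\mid\zeta,\zeta']$ therefore pass to $S_p$ once $n$ is large enough. Lower bounds pass to $S_q$ by the conditional Jensen inequality.

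*Case $\theta=1/2$.* The functions $1,g_p,g_q$ are linearly independent. Indeed, at least one of $g_p,g_q$ contains a non-integer power of $u$ at zero which the other does not contain, and neither is constant.

We can therefore choose $|f|\le1$ with $\int f=G_p(f)=0$ and $G_q(f)\ne0$. In the model $\mathcal M(\tau f)$, formula (9) gives $\sigma_k(q)\ge c\tau$. For large $n$ it also gives $\sigma_k(p)\le C\tau^2$. Let $\tau\to0$.

*Case $\theta=(q+\alpha)/(p+\alpha)$.* Choose a nonzero $f$ with $|f|\le1$ which is orthogonal to $1,u,u^2$. For $h\in(0,1)$, put $M=\lfloor2h^{-\alpha}\rfloor\ge2$. With $\varepsilon\in(0,1/4]$ to be fixed below, set

$$
X_j=J_j/M+\varepsilon hV_j .
$$

Here $V$ has law $\mathcal M(f)$, and the $J_j$ are uniform on $\{0,\dots,M-1\}$, independent of each other and of $V$.

Since $\varepsilon h\le1/(2M)$, the data lie in the cube and $\mu_1\ge1/8$. Each marginal is uniform on $M$ equally spaced intervals of length $\varepsilon h$. An interval of radius $t\le h$ has probability at most $2t/(M\varepsilon h)\le2t^\alpha/\varepsilon$. For $h\le t\le1$, it has probability at most $2t+2/M\le4t^\alpha$. So Assumption 3 holds with $K=2/\varepsilon$.

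For $r\in\{p,q\}$, the difference $E[S_r\mid\zeta,\zeta']-\mu_r$ equals

$$
\sum_l\mathbb P(J_1-J_1'=l)\iint\Big|\frac lM+\varepsilon h(u-v)\Big|^r\Big[(1+\zeta f(u))(1+\zeta'f(v))-1\Big]du\,dv .
$$

The square bracket is orthogonal to all polynomials of degree at most two. By Taylor's formula, the terms with $l\ne0$ therefore contribute at most

$$
\frac CM\sum_{l\ge1}(\varepsilon h)^3(l/M)^{r-3}\le C_r\,\varepsilon\,\frac{(\varepsilon h)^r}{M}.
$$

Here we used $r<2$ and $hM\le2$. Adding the term $l=0$, we get

$$
E[S_r\mid\zeta,\zeta']-\mu_r=\frac{(\varepsilon h)^r}{M}\Big[(\zeta+\zeta')G_r(f)+\zeta\zeta'Q_r(f)+O(\varepsilon)\Big],
$$

uniformly in $h$. By (10), $Q_q(f)\ne0$. Fix $\varepsilon$ sufficiently small. Then $\sigma_k(q)\ge ch^{q+\alpha}$, while $\sigma_k(p)\le Ch^{p+\alpha}$ for large $n$. Let $h\to0$. $\square$

For independent uniform attributes, the exponential rate stays bounded away from zero as $q\to0$ [14]. Dependence can destroy this uniformity while preserving both the marginals and the Gaussian tail bound for the Manhattan distance.

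**Proposition 5.** *For every $n\ge10^5$ and $q\in(0,1/10]$, there is a distribution with all marginals uniform on $[0,1]$ which satisfies (20) with $d=n$, and for which*

$$
\mathbb P(R_q\le1/2)\ge\exp\big(-C\max\{nq^4,n^{1/5}\}\big).
$$

*Here $C$ is absolute. Thus, at $\delta=1/2$, the joint dependence on $d$ and $q$ in Corollary 2 is optimal.*

**Proof.** Put

$$
\rho=\max\{q,n^{-1/5}\},\qquad M=\Big\lfloor\frac1{10\rho}\Big\rfloor\ge\frac1{20\rho},\qquad \omega=e^{-2n/M^4}.
$$

With probability $1-\omega$, draw $X$ uniformly from the cube. Otherwise, put $X_j=(J_j+U)/M$, where $U$ is uniform on $[0,1]$, the $J_j$ are uniform on $\{0,\dots,M-1\}$, and all are independent. Call the second type a lattice point. The marginals are uniform, so $\mu_1=1/3$.

Condition on the types of $X,Y$ and on their shifts $U,U'$. The terms of $S_1$ are then independent. According as there are zero, one or two lattice points, their mean is

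$$
\frac13,\qquad \frac13+\frac{(U-\frac12)^2-\frac1{12}}{M^2},\qquad\text{or}\qquad\frac13+\frac{|U-U'|-\frac13}{M^2}.
$$

In the middle expression, $U$ denotes the shift of the single lattice point. Each value is within $M^{-2}$ of $1/3$.

For $\varepsilon\ge2M^{-2}$, Hoeffding's inequality bounds the probability in (20) by $2e^{-n\varepsilon^2/2}$. For $\varepsilon<2M^{-2}$, that probability is at most $2e^{-2n\varepsilon^2}+2\omega\le4e^{-n\varepsilon^2/2}$. So (20) holds with $d=n$.

Now consider the event that both points are lattice points, that $|U-U'|\le e^{-1/\rho}$, and that $J_j=J_j'$ for at least $n/(2M)$ indices. By Chebyshev's inequality, the last requirement holds with probability at least $1-4M/n\ge1/2$. The event thus has probability at least

$$
\tfrac12\omega^2e^{-1/\rho}\ge e^{-Cn\rho^4},
$$

because $1/\rho\le n\rho^4$.

On this event, $S_\rho\le1-(1-e^{-1})/(2M)\le1-0.3/M$. Monotonicity of power means gives $S_q^{1/q}\le S_\rho^{1/\rho}\le e^{-3}$. On the other hand,

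$$
\mu_q^{1/q}\ge\exp\big(E\log|X_1-Y_1|\big)=e^{-3/2}.
$$

Hence $R_q\le e^{-3/2}<1/2$ on the event. $\square$

## 5. Discussion

### 5.1 Data whose distances do not concentrate

When Manhattan distances do not concentrate, one might hope that fractional distances reveal additional structure. The next result limits that hope. Draw $2M$ reference points $P_1,\dots,P_{2M}$ from the data distribution, independently of each other and of $X,Y$. Represent a point $x$ by

$$
v(x)=\big(\|x-P_l\|_1\big)_{l\le2M}.
$$

Representations by similarities to random sample points are familiar from kernel methods [2]. Here one such representation recovers all the fractional distances.

**Theorem 3.** *Let Assumption 3 hold with $\alpha=1$. For each $q\in(0,2]$ there is a function $F_q$, affine in each of its two arguments and depending on the distribution and the reference points, such that*

$$
\frac1q\,E\big|S_q(X,Y)-F_q(v(X),v(Y))\big|\le C_KM^{-1/8}.
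$$

*The expectation includes the reference points, and $C_K$ is independent of $n$ and $q$.*

**Proof.** Use the embedding $\Psi$ with $p=1$, and put $z_l=\Psi(P_{2l})-\Psi(P_{2l-1})$. By (5), $|z_l|^2\le2$, and $|\Psi(x)|^2\le2$ on the cube.

Also by (5), $\langle\Psi(x),z_l\rangle$ differs from $S_1(x,P_{2l-1})-S_1(x,P_{2l})$ by a constant. Let $\Pi$ be the orthogonal projection onto the span of the $z_l$. Then $\Pi\Psi(x)$ is an affine function of $v(x)$.

Put

$$
\Sigma=E\,\Psi(X)\otimes\Psi(X),\qquad \widehat\Sigma=\frac1{2M}\sum_{l=1}^Mz_l\otimes z_l .
$$

Then $E\widehat\Sigma=\Sigma$ and $E\|\widehat\Sigma-\Sigma\|_{\rm HS}^2\le1/M$. Since $\Pi^\perp\widehat\Sigma\Pi^\perp=0$, the number $\lambda=\|\Pi^\perp\Sigma\Pi^\perp\|$ satisfies $E\lambda^2\le1/M$. Given the reference points, every vector $z$ satisfies

$$
E_X|\langle\Pi^\perp\Psi(X),z\rangle|\le\lambda^{1/2}|z|.\tag{21}
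$$

For $h\in(0,1]$, let $D=\int_h^1N_t\,t^{q-1}dt$. By Proposition 2,

$$
D(x,y)=E\,D+\langle\Psi(x)+\Psi(y),b\rangle+\langle\Psi(x),A\Psi(y)\rangle .
$$

The derivations of (16) and (18) are valid for any such $h$. They give $\|A\|\le C/h$ and $|b|\le C$.

Let $\widetilde D$ be the same expression with $\Pi\Psi$ in place of $\Psi$. It is affine in each of $v(x)$ and $v(y)$. Since $A$ is self-adjoint,

$$
D-\widetilde D=\langle\Pi^\perp\Psi(X),\,b+A\Psi(Y)\rangle+\langle\Pi^\perp\Psi(Y),\,b+A\Pi\Psi(X)\rangle .
$$

By independence and (21), $E|D-\widetilde D|\le Ch^{-1}M^{-1/4}$.

Take $F_q=a_q(1-q\widetilde D)$. By (6) and (14),

$$
\frac1qE|S_q-F_q|\le4E|D-\widetilde D|+4\int_0^hEN_t\,t^{q-1}dt\le C\big(h^{-1}M^{-1/4}+h\big).
$$

Choose $h=M^{-1/8}$. $\square$

We do not claim that the power $1/8$ is optimal.

### 5.2 Very sparse data

Theorem 1(a)–(d) and Corollary 1 allow atoms at zero. The moment condition in Theorem 1 does, however, exclude data in which a vanishing proportion of attributes is nonzero, and some such condition is necessary.

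To see this, let $X$ be $e_J$ or $(e_J+e_{J'})/2$ with equal probabilities, where $e_j$ are the standard basis vectors and $J,J'$ are independent uniform indices. With probability tending to one, $\|X-Y\|_1=2$. For $q<1$, however, $\|X-Y\|_q^q$ has the three limiting values $2$, $1+2^{1-q}$ and $2^{2-q}$.

In this example the fluctuation is a sum of separate contributions from the two points, and carries no information about their similarity. The following inequality shows that this is a general phenomenon. Write $\|x\|_0$ for the number of nonzero entries of $x$.

**Proposition 6.** *For every bounded random vector $X$, all $0<q<p<2$ and all even $k$,*

$$
\big[(\|X-Y\|_q^q)^\circ\big]_k\le C_{p,q}\,\big[(\|X-Y\|_p^p)^\circ\big]_k^{\,q/p}\,\big[\|X-Y\|_0\big]_k^{\,1-q/p}.
$$

**Proof.** Put $H=[\|X-Y\|_0]_k/n$. Since $0\le1-N_t\le\|X-Y\|_0/n$, estimate (7) and the conditional Jensen inequality give

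$$
[N_t^\circ]_k\le\min\{4H,\ C_1t^{-p}\eta_k(p)\}.
$$

Take interactions in (6), and split the integral where these two bounds coincide. This gives $\eta_k(q)\le C_{p,q}\,\eta_k(p)^{q/p}H^{1-q/p}$. Multiply by $n$. $\square$

The ambient dimension does not appear in this inequality. Suppose that the data vectors have at most $L$ nonzero entries, and that their Manhattan distances have standard deviation $o(L)$. Then, for each fixed $q\in(0,1)$, there is a function $g$ such that

$$
\|X-Y\|_q^q=g(X)+g(Y)+o(L)
$$

in root mean square. Any contrast of order $L$ gained by passing to $\ell^q$ thus gives the same ranking of the data for almost all queries. This is relevant to the proposals in [14] to use fractional distances on sparse data: a wider spread of distances does not by itself indicate better neighbourhoods.

## 6. Conclusion

Under moment bounds and arbitrary dependence, fractional distances concentrate exactly when the attributes are pairwise independent on average. The Manhattan distance detects this condition, and the qualitative boundary between exponents lies at $p=2$ rather than at $p=1$. For bounded data, Theorem 2 gives the optimal power relating the fluctuations at different exponents, and exponential concentration transfers between them.

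These results concern the size of fluctuations and the information available at a fixed accuracy. When distances concentrate, the identity of a nearest neighbour is decided by the remaining small fluctuations, and it may still depend on $p$. The effect of that dependence on classification accuracy is not addressed here.
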